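# Graph-based Nearest Neighbor Search for Arbitrary Datasets in Hyperbolic Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based algorithms are widely used for nearest neighbor search (NNS) over hyperbolic embeddings. However, their known guarantees in this geometry require uniform data so dense that the search is locally Euclidean. In this paper, we remove both restrictions. For every dataset in a ball of radius $R$ in the $d$-dimensional hyperbolic space, we construct a graph on the data elements alone on which the usual best-first search answers every query, up to an additive error $\varepsilon$, within $(2/\varepsilon)^{O(d)}R^{O(1)}$ distance computations. We also give a multiplicative guarantee in terms of the intrinsic dimension. The priority queue is essential: for some datasets, greedy search needs exponentially many computations in $R$ on every graph. The dependence on the radius is also essential: every algorithm that only compares distances has worst-case cost $\Omega(R)$, even in the plane. Thus, in fixed dimension, the worst-case complexity of graph-based NNS is $R^{\Theta(1)}$ for best-first search and $e^{\Theta(R)}$ for greedy search.

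## 1 Introduction

In nearest neighbor search (NNS), a dataset $\mathcal D$ of $n$ elements is preprocessed so that an element close to a query $q$ can be found quickly. Many leading methods build a graph on $\mathcal D$ and explore it in the order of distance to $q$ (Malkov & Yashunin, 2018). Such a search only compares distances, so it can be run in any geometry. This makes it attractive for hyperbolic embeddings, which are commonly used to represent hierarchical data (Nickel & Kiela, 2017).

Prokhorenkova et al. (2022) gave the first analysis of graph-based NNS in the hyperbolic space $\mathbb H^d$. They consider elements drawn uniformly from a ball of radius $R$. Their main theorem requires $e^R\ll n^{1/(d-1)}d^{-1/2}$, so that nearest neighbors are close enough for the curvature to be locally negligible. They leave open whether the bound on $R$ and the uniformity can be relaxed. Both questions matter, since an embedded hierarchy is typically neither uniform nor locally Euclidean.

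In this paper, we answer both questions for approximate search. We show that *every* dataset admits a graph on which best-first search answers *every* query in time polynomial in $R$. The graph has no auxiliary vertices and no copies of elements, and the search rule is unchanged. In particular, for fixed dimension and accuracy, the query time is polylogarithmic in $n$ whenever $R$ is.

We complement this with three lower bounds. Greedy search cannot replace best-first search, the dependence on $R$ cannot be removed, and the search cannot be fast from every starting vertex. All three hold already in the hyperbolic plane. We also show that if the search may use a hierarchy of graphs, as in HNSW, then ordering the layers from the boundary towards the center gives query time quadratic in $R$.

## 2 Preliminaries

**Graph-based nearest neighbor search** Early guarantees concern random data on a sphere (Laarhoven, 2018; Prokhorenkova & Shekhovtsov, 2020). For arbitrary data, Indyk & Xu (2023) proved that greedy search on a suitable graph finds an approximate nearest neighbor from any starting vertex. Their bound is exponential in the doubling dimension and polylogarithmic in the aspect ratio. This line of work was continued by Lu & Tao (2025), Har-Peled et al. (2025), and Giliberti et al. (2026). It does not cover our setting: a disk of radius $O(\log n)$ in $\mathbb H^2$ contains $n$ points whose distances agree up to a factor of two, so the doubling dimension can be $\Omega(\log n)$.

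Without the doubling assumption, Daliri et al. (2026) obtain sublinear query time by adding auxiliary (Steiner) points that steer the priority queue. We also steer the queue, but use only the given elements. Conroy et al. (2026) show that a variant of greedy search finds any element of a Euclidean dataset in $O(d\log n)$ steps. Their proof bounds the length of *self-approaching sequences* by $8d$. Our Theorem 4 rests on the observation that $\mathbb H^2$ contains arbitrarily long such sequences.

**Hyperbolic geometry** We work with curvature $-1$ and mostly use the Poincaré model, i.e., the open unit ball of $\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean norm, $\rho$ for the hyperbolic distance, and $o$ for the origin. Then
$$\sinh\frac{\rho(x,y)}2=w(x)\,w(y)\,\|x-y\|,\qquad w(x):=\frac1{\sqrt{1-\|x\|^2}}=\cosh\frac{\rho(o,x)}2.\tag{1}$$
Two of the lower bounds use the half-plane model of $\mathbb H^2$, in which
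$$\cosh\rho\big((z,h),(z',h')\big)=1+\frac{(z-z')^2+(h-h')^2}{2hh'}.\tag{2}$$

**Nearest neighbor search in hyperbolic space** Several data structures are known that are not based on graph traversal (Krauthgamer & Lee, 2006; Wu & Charikar, 2020; Kisfaludi-Bak & van Wordragen, 2023; Park & Vigneron, 2024; Deng et al., 2026). By (1), structures for multiplicatively weighted Euclidean search also apply (Har-Peled & Kumar, 2015). In fixed dimension, the best of these answer approximate queries in $O(\log n)$ time using the coordinates of $q$. We do not improve on that bound, and Theorem 4 shows that distance comparisons alone cannot match it.

On the graph-based side, Xiao & Cao (2026) show that elements near the origin disrupt the usual edge pruning, and they design an index that they evaluate experimentally. To our knowledge, no worst-case bound polynomial in $R$ was known for graph-based search.

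## 3 Setup and notation

Let $d\ge2$ and $R\ge1$, and let $\mathcal D$ be any set of $n\ge2$ points in the ball $B(R)\subset\mathbb H^d$ centered at $o$. A query is any $q\in\mathbb H^d$. We denote its nearest neighbor by $\bar x$ and put $\bar\rho=\rho(q,\bar x)$. For $\varepsilon\in(0,1]$, an element $x$ is *$\varepsilon$-accurate* if
$$\rho(q,x)\le\bar\rho+\varepsilon\min\{1,\bar\rho\}.$$
This bounds both the additive and the relative error.

Let $\eta\in(0,1]$ be a lower bound on the hyperbolic distances between elements, and put
$$H:=R\,\big(R+\log(2/\eta)\big).$$
A set is *$s$-separated* if its pairwise Euclidean distances are at least $s$. Let $\lambda\ge1$ be an integer such that every $s$-separated subset of $\mathcal D$ in a Euclidean ball of radius $r\ge s$ has at most $(3r/s)^\lambda$ elements. By a volume argument, one can always take $\lambda=d$. One can also take $\lambda$ of the order of the *Euclidean* doubling dimension of $\mathcal D$, so it serves as an intrinsic dimension.

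All graphs are directed, and their vertices are elements of $\mathcal D$. We count distance computations and consider three standard procedures.

*Greedy search* starts at an entry vertex. It moves to the out-neighbor closest to $q$ for as long as this strictly decreases the distance.

*Best-first search* maintains a queue of vertices that have been *discovered* (their distance to $q$ has been computed) but not yet *expanded*. Initially, only the entry is discovered. Each step expands the vertex of the queue closest to $q$, which discovers its out-neighbors in a fixed order. Ties are broken by a fixed numbering of $\mathcal D$. The search stops when the queue is empty or a budget of $Q$ distance computations is spent, and it returns the closest discovered vertex. Limiting the candidate list to $Q$ elements, as in beam search, does not change this run.

*Hierarchical search* uses a graph on each of several nested layers $\mathcal D_1\subseteq\mathcal D_2\subseteq\dots\subseteq\mathcal D$. It runs greedy search in each layer, starting from the result of the previous one.

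## 4 Convergence and complexity of graph-based NNS

### 4.1 Radial properties of hyperbolic space

For a fixed query, let $f(x):=w(x)\|x-q\|$.

**Lemma 1.** *The functions $f$ and $\rho(q,\cdot)$ order the elements in the same way. Moreover:*

1. *If $f(x)\le(1+\varepsilon/2)f(\bar x)$, then $x$ is $\varepsilon$-accurate.*
2. *If $w(x)\le(1+\gamma)w(y)$ for some $\gamma\ge0$, and $f(y)\le f(x)$, then $\|y-q\|\le(1+\gamma)\|x-q\|$.*

The second statement describes an asymmetry. When an element wins a comparison against one closer to the origin, it is also nearer to $q$ in the Euclidean sense. A win by an element much closer to the origin may say almost nothing about the location of $q$.

### 4.2 Intuition behind the construction

This subsection is informal. Elements near the origin are fairly close to all queries, so they attract the search without guiding it. By Lemma 1, they do no harm once the outer elements have been examined. We therefore cut the ball into thin shells and process them from the outside in, each from coarse to fine scales. This gives a schedule of $T=O(H/\varepsilon)$ stages. A hierarchy can enforce the schedule by using one layer per stage.

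A single graph cannot do this directly. Each element has one adjacency list, and expanding the element reveals the whole list. We instead simulate one element by a tight group of elements arranged in a directed path. The last vertices of the path, called ports, release the adjacency list one stage at a time. Two difficulties arise.

First, the members of a group are not exactly equidistant from $q$. The search could wander among many nearly tied groups and never reach the later stages. We order each path randomly, so that its farthest vertex usually precedes all its ports. Once this vertex is expanded, the search is confined to its descendants, as happens after an outlet in invasion percolation (Wilkinson & Willemsen, 1983). This can occur at most $T$ times.

Second, the members of a group may themselves be the answer, and shortcuts to them would break the schedule. We keep the groups far apart and end each adjacency list at the first group that could outrank its owner for a nearby query. For such queries, the entire path is then traversed without interruption.

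### 4.3 Main results

**Theorem 1.** *For every dataset $\mathcal D\subset B(R)$ and every $\varepsilon\in(0,1]$, there is a randomized construction of a graph on $\mathcal D$ with $(2/\varepsilon)^{O(\lambda)}nH$ edges, and of an entry vertex, with the following property. With probability at least $1-1/n$, simultaneously for all $q\in\mathbb H^d$, best-first search with budget*
$$Q=(2/\varepsilon)^{O(\lambda)}\,H^3\,(H\log H+d\log n)$$
*returns an $\varepsilon$-accurate element. The construction takes time polynomial in $n$, $d$, $H$, and $1/\varepsilon$.*

The proof is given in Appendices A–C. If only the additive error matters, then both $\eta$ and $n$ disappear from the query time.

**Corollary 1.** *Every finite $\mathcal D\subset B(R)$ admits a graph on which best-first search with budget $(2/\varepsilon)^{O(d)}R^8\log(2R)$ has additive error at most $\varepsilon$ for all queries.*

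The search may also start from a random element, as it does in Prokhorenkova et al. (2022).

**Corollary 2.** *For any $\delta\in(0,1)$, the guarantee of Theorem 1 can be made to hold for at least $(1-\delta)n$ choices of the entry, with the budget and the number of edges multiplied by $O(1/\delta)$.*

With a hierarchy, the construction is deterministic and the bound is smaller (Appendix D).

**Theorem 2.** *Every $\mathcal D\subset B(R)$ admits a hierarchy with $O(H/\varepsilon)$ layers and out-degree $(2/\varepsilon)^{O(\lambda)}$ in each layer, on which hierarchical search returns an $\varepsilon$-accurate element for every query after $(2/\varepsilon)^{O(\lambda)}H$ distance computations.*

We now turn to the lower bounds, proved in Appendix E. In all of them, the elements are at hyperbolic distance at least $1$ from each other. The first shows that the priority queue is necessary.

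**Theorem 3.** *For $2\le n\le\cosh^{d-1}(R/2)+1$, there is an $n$-element dataset in $B(R)$ with the following property. Take any graph, any entry, and any $\alpha\ge1$ and $0\le\beta<1$. If greedy search returns an element within distance $\alpha\bar\rho+\beta$ for every query, then for some query it computes all $n$ distances.*

Call an algorithm *comparison-based* if, after arbitrary preprocessing, it accesses the query only by comparing $\rho(q,x)$ with $\rho(q,y)$ for $x,y\in\mathcal D$. All three procedures of Section 3 are of this type.

**Theorem 4.** *For $2\le n\le R/3$, there is an $n$-element dataset in $B(R)\subset\mathbb H^2$ on which any randomized comparison-based algorithm whose comparisons involve at most $Q$ elements finds a uniformly random query $q\in\mathcal D$ with probability at most $(Q+1)/n$.*

Next, the exceptional entries in Corollary 2 cannot be avoided.

**Theorem 5.** *For every even $n$, there is an $n$-element dataset in a disk of radius $O(\log n)$ in $\mathbb H^2$ such that, on any graph, best-first search needs $\Omega(\sqrt n)$ distance computations to discover some query $q\in\mathcal D$ from some entry.*

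To summarize, fix $d\ge2$ and $\varepsilon\in(0,1)$ and let $R\to\infty$. Consider the cost of guaranteeing additive error $\varepsilon$ for all queries, for the worst dataset in $B(R)$ and the best index for it.

| Procedure | Lower bound | Upper bound |
|---|---|---|
| Greedy search | $\Omega(e^{(d-1)R/2})$ | $e^{O(R)}$ |
| Best-first search | $\Omega(R)$ | $O(R^8\log R)$ |
| Hierarchical search | $\Omega(R)$ | $O(R^2)$ |

The upper bounds use the subset $\mathcal D'$ from the proof of Corollary 1. For greedy search, it suffices to connect the entry to all of $\mathcal D'$.

## 5 Conclusion

Graph-based NNS in hyperbolic spaces needs neither uniform data nor locally Euclidean neighborhoods. In the worst case, best-first search has complexity polynomial in the radius, while greedy search has exponential complexity.

Our guarantees are approximate and concern specially constructed graphs. They do not replace the exact guarantee and explicit constants that Prokhorenkova et al. (2022) obtain for nearest neighbor graphs in their regime. The constants in Theorem 1 are large, and we have not tested the constructions experimentally. It remains open to find the optimal power of $R$ and to remove the dependence on $\eta$ from the multiplicative guarantee.

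## A Auxiliary geometrical results

### A.1 Proof of Lemma 1

By (1), $\sinh(\rho(q,x)/2)=w(q)f(x)$, so the two orders agree. For $u,\theta\ge0$, both $\sinh((1+\theta)u)$ and $\sinh(u+\theta)$ are at least $(1+\theta)\sinh u$. Taking $u=\bar\rho/2$ and $\theta=\varepsilon/2$ gives $\rho(q,x)\le(1+\varepsilon/2)\bar\rho$ and $\rho(q,x)\le\bar\rho+\varepsilon$, which proves the first statement. The second follows by dividing $f(y)\le f(x)$ by $w(y)$. $\square$

### A.2 Shells, nets, and stages

We combine the spherical shells of Wu & Charikar (2020) with the nested nets of Krauthgamer & Lee (2004). Ordering points by weight is also a familiar device for weighted Voronoi diagrams (Har-Peled & Raichel, 2015).

Put $\gamma=\varepsilon/10$ and $W=\cosh(R/2)$. The *$j$-th shell* consists of the elements with
$$W(1+\gamma)^{-j}<w(x)\le W(1+\gamma)^{1-j},$$
and for these we write $\mathrm{sh}(x)=j$. The shells are numbered from the outside in, and $k=O(R/\varepsilon)$ of them cover $\mathcal D$. By definition,
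$$\mathrm{sh}(y)\le\mathrm{sh}(x)\quad\Longrightarrow\quad w(x)\le(1+\gamma)w(y).\tag{3}$$

Let $s_i=2^{1-i}$ for $0\le i\le L:=\lceil\log_2(e^R/\eta)\rceil+3$. By (1), distinct elements satisfy
$$s_L<\tfrac12\eta e^{-R}\le\|x-y\|<s_0.\tag{4}$$

Let $X\subseteq\mathcal D$ be nonempty. For each $j$, choose sets $Y_{j,0}\subseteq\dots\subseteq Y_{j,L}$, where $Y_{j,i}$ is a maximal $s_i$-separated subset of the part of $X$ in shell $j$. Every point of this part is at Euclidean distance less than $s_i$ from $Y_{j,i}$. By (4), $Y_{j,0}$ has at most one element and $Y_{j,L}$ is the whole part.

To the pair $(j,i)$ we assign the *stage* $t(j,i)=(j-1)(L+1)+i+1$. The stages run from $1$ to
$$T:=k(L+1)=O(H/\varepsilon).$$
The *birth* $b(x)$ of $x\in X$ is the first stage $t(j,i)$ with $x\in Y_{j,i}$. Exactly one element of $X$ has the smallest birth, and we call it the *root*.

## B Construction and proof of Theorem 1

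### B.1 The graph

Set
$$C=24/\gamma\ge240,\qquad \Delta=2\cdot24^\lambda\,T,\qquad N=11\,\Delta T.$$

**Groups** Let $r(x)$ be the Euclidean distance from $x$ to the $N$-th nearest other element of its shell, with $r(x)=\infty$ if there is none. Scan the elements with finite $r(x)$ in increasing order of $r(x)$. Declare $x$ a *center* if $\|x-c\|>Cr(x)$ for all previously declared centers $c$. This is the selection rule for density nets (Chan et al., 2006). It guarantees that
$$\|c-c'\|>C\max\{r(c),r(c')\}\quad\text{for distinct centers }c,c',\tag{5}$$
$$\text{if }r(x)<\infty,\text{ then }\|x-c\|\le Cr(x)\text{ for some center }c.\tag{6}$$

If there are no centers, then $n\le kN$, and connecting one element to all others proves the theorem. So we assume that centers exist.

The *group* $P_c$ of a center $c$ consists of the $N$ Euclidean nearest other elements of its shell. By (5), the groups are disjoint and contain no centers. Members of groups are *routers*. All other elements, including the centers, are *terminals*.

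We apply Section A.2 with $X$ equal to the set of centers. The birth of a router is defined as the birth of its center.

**Successors** A center $c'\ne c$ *overtakes* a center $c$ if
$$w(c')\,\|c-c'\|\le\frac C{12}\,w(c)\,r(c).\tag{7}$$
In this case (5) gives $w(c')<w(c)/12$, so $\mathrm{sh}(c')>\mathrm{sh}(c)$ by (3).

If some center overtakes $c$, choose one with the smallest birth, call it the *successor* of $c$, and let $\mathrm{end}(c)$ be its birth. Otherwise, put $\mathrm{end}(c)=T+1$. In both cases,
$$\mathrm{end}(c)>t(\mathrm{sh}(c),L)\ge b(c).\tag{8}$$

**Edges** Arrange each group $P_c$ into a directed path in a uniformly random order, independently for different groups. The first vertex is the *head* of $P_c$. The last $\mathrm{end}(c)-b(c)\le T$ vertices are its *ports*, denoted in order by $c[b(c)+1],\dots,c[\mathrm{end}(c)]$. The port $c[t]$ has stage $t$, and ports of stage $T+1$ are *final*.

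Besides the paths, the graph has the following edges.

1. For $t=t(j,i)$, the port $c[t]$ points to the head of every $P_{c'}$ with $b(c')=t$ and $\|c-c'\|\le8s_i$.
2. If $c$ has a successor $c'$, then the last port of $P_c$ points to the head of $P_{c'}$.
3. The first port of $P_c$ points to all terminals in $Z(c)=Z_1(c)\cup Z_2(c)$.

Here $Z_1(c)$ consists of the terminals $x$ with $\|x-c\|\le13\,Cr(x)$. The set $Z_2(c)$ contains, for each pair $(j,i)$, a maximal $(\gamma s_i/26)$-separated subset of the terminals $x$ in shell $j$ with $\|x-c\|\le s_i$.

Terminals have no outgoing edges. The entry is the head of the root's group. All these steps take polynomial time.

We record two properties of the construction. First, a group can be entered only at its head, and only from a port whose stage equals the birth of the group. In particular, births strictly increase along edges between groups. Second, define the *center graph* by joining $c$ to $c'$ whenever a port of $P_c$ points to the head of $P_{c'}$. This graph does not depend on the random orders, and its out-degrees are at most $24^\lambda T+1\le\Delta$.

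### B.2 Proof of Theorem 1

Fix a query and run best-first search without a budget. A final port is reachable from the entry by following successors. Hence there is a first step $\tau$ at which a final port is expanded. A center is *opened* if its first port is expanded at or before step $\tau$. We use the lemmas of Appendix C.

*Accuracy.* Let $\bar z$ be a terminal minimizing $f$. By Lemma 4, a terminal $z$ with $f(z)\le(1+\gamma)^2f(\bar z)$ is discovered by step $\tau$. If $\bar x$ is a terminal, then $z$ is $\varepsilon$-accurate by Lemma 1.

Otherwise, $\bar x\in P_c$ for some center $c$. If $\|c-q\|\le r(c)/\gamma$, then $\bar x$ itself is discovered by step $\tau$, by Lemma 5. If not, then $\|\bar x-q\|\ge(1-\gamma)\|c-q\|$. Since $c$ is a terminal in the shell of $\bar x$,
$$f(z)\le(1+\gamma)^2f(c)\le\frac{(1+\gamma)^3}{1-\gamma}f(\bar x)\le(1+5\gamma)f(\bar x).$$
So $z$ is again $\varepsilon$-accurate.

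*Time.* Let
$$S=\big\lceil(T+1)\log_2(11\Delta)+(2d+1)\log_2n\big\rceil.$$
By Lemmas 7 and 8, with probability at least $1-1/n$, every query opens fewer than $S$ centers. A vertex discovered by step $\tau$ lies in the root's group, in the group of an out-neighbor of an opened center, or in $Z(c)$ for an opened center $c$. By Lemma 9, the number of such vertices is at most
$$N+S\Big(\Delta N+\max_c|Z(c)|\Big)\le(2/\varepsilon)^{O(\lambda)}\,T^3\,(T\log T+d\log n).$$
As $T=O(H/\varepsilon)$, the stated budget suffices to complete step $\tau$.

*Space.* There are at most $n/N$ groups. Each contributes at most $N+\Delta+|Z(c)|\le(2/\varepsilon)^{O(\lambda)}TN$ edges. $\square$

### B.3 Proofs of the corollaries

For Corollary 1, let $\mathcal D'$ be a maximal subset of $\mathcal D$ with pairwise hyperbolic distances at least $\varepsilon/2$. Replacing $\mathcal D$ by $\mathcal D'$ increases $\bar\rho$ by at most $\varepsilon/2$. By (4) and a volume argument, $\log|\mathcal D'|=O(d(R+\log(2/\varepsilon)))$. The case $|\mathcal D'|=1$ is trivial. Otherwise, apply Theorem 1 to $\mathcal D'$ with accuracy $\varepsilon/2$, $\eta=\varepsilon/2$, and $\lambda=d$.

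For Corollary 2, define $r(x)$ using the $N'$-th neighbor, where $N'=\lceil N/\delta\rceil$, but keep only $N$ elements in each group. The Euclidean balls of radius $r(c)$ around the centers are disjoint, so there are at most $\delta n$ routers. In the proof, $N'$ replaces $N$ only in Lemma 9 and in the case without centers.

Now add an edge from each terminal to the original entry. If there are no centers, add such an edge from every other element. A search started at one of these elements discovers the original entry in its first step. After that, the added edges have no effect. $\square$

## C Results used throughout the proof

### C.1 Analysis of convergence

The results of this subsection hold for every ordering of the groups. Let $b_0$ be the birth of the root. For $b_0<t\le T+1$, let $\tau_t$ be the first step at which a port of stage at least $t$ is expanded. Thus $\tau_{T+1}=\tau$.

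**Lemma 2.** *No router of birth at least $t$ is discovered before step $\tau_t$. The port expanded at step $\tau_t$ is $a_t[t]$ for some opened center $a_t$ with $b(a_t)<t$. In particular, $\tau_t$ is strictly increasing in $t$.*

*Proof.* A group of birth at least $t$ is not the root's group, so it can be entered only from a port of stage at least $t$. This gives the first claim and shows that the port expanded at step $\tau_t$ belongs to a group born before $t$. The ports of this group have consecutive stages, the first of which is at most $t$. They are expanded in order, so the port in question has stage exactly $t$. $\square$

Let $c^*$ be a center minimizing the *Euclidean* distance to $q$. Put $u=\|c^*-q\|$ and $j=\mathrm{sh}(c^*)$.

**Lemma 3.** *For every $0\le i\le L$ with $s_i\ge u$:*

*(a) if $y\in Y_{j,i}$ is not the root and $\|y-q\|\le2s_i$, then the head of $P_y$ is discovered at step $\tau_{b(y)}$;*

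*(b) $\|a_{t(j,i)+1}-q\|\le3s_i$.*

*Consequently, some opened center $a$ satisfies $\|a-q\|\le6u$.*

*Proof.* We use induction on $i$.

For (a), we may assume that $b(y)=t(j,i)$, since otherwise (a) for $i-1$ applies. If $i=0$, then $\|a_{b(y)}-y\|<s_0$. If $i\ge1$, then (b) for $i-1$ gives
$$\|a_{b(y)}-y\|\le3s_{i-1}+2s_i=8s_i.$$
In both cases, the port expanded at step $\tau_{b(y)}$ points to the head of $P_y$.

For (b), put $t=t(j,i)+1$ and $a=a_t$. Choose $y\in Y_{j,i}$ with $\|y-c^*\|<s_i$, so that $\|y-q\|\le2s_i$. The head of $P_y$ is discovered before step $\tau_t$, either by (a) or because it is the entry. The port $y[t]$ exists by (8) and is not expanded before step $\tau_t$. Hence some $x\in P_y$ is in the queue when $a[t]$ is chosen, and so $f(a[t])\le f(x)$.

Since $b(a)\le t(j,i)$, we have $\mathrm{sh}(a)\le j$. By (3) and Lemma 1,
$$\|a-q\|\le r(a)+1.1\,\|x-q\|\le r(a)+1.1\,(2s_i+r(y)).$$
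If $a=y$, then (b) holds by the choice of $y$. Otherwise, (5) bounds both $r(a)$ and $r(y)$ by $(\|a-q\|+2s_i)/240$. Substituting this gives $\|a-q\|\le3s_i$.

For the last claim, take the largest $i\le L$ with $s_i\ge u$, which exists because $u<s_0$. Let $a=a_{t(j,i)+1}$. If $i<L$, then $\|a-q\|\le3s_i<6u$. If $i=L$, then $\|a-c^*\|\le4s_L$. By (4) and (5), distinct centers are more than $240s_L$ apart, so $a=c^*$. $\square$

**Lemma 4.** *For every terminal $x$, a terminal $z$ with $f(z)\le(1+\gamma)^2f(x)$ is discovered by step $\tau$.*

*Proof.* Let $a$ be the opened center from Lemma 3, so that all of $Z(a)$ is discovered by step $\tau$. If $x\in Z_1(a)$, take $z=x$. Otherwise, $x\ne a$ and $r(x)<\infty$. Put $\ell=\|x-q\|$. By (6), $u\le\ell+Cr(x)$, and hence
$$13\,Cr(x)<\|a-x\|\le6u+\ell\le7\ell+6\,Cr(x).$$
It follows that $Cr(x)<\ell$ and $\|a-x\|<13\ell$.

By (4), there is an $i$ with $s_i/2<\|a-x\|\le s_i$. The set $Z_2(a)$ contains a terminal $z$ in the shell of $x$ with $\|z-x\|<\gamma s_i/26<\gamma\ell$. By (3), $f(z)\le(1+\gamma)^2f(x)$. $\square$

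**Lemma 5.** *If a center $c$ satisfies $\|c-q\|\le r(c)/\gamma$, then all of $P_c$ is expanded by step $\tau$.*

*Proof.* By (5), every other center $c'$ satisfies $\|c-c'\|>24\|c-q\|$. Hence $c=c^*$.

Write $b(c)=t(j,i)$. We claim that $u<s_i$. This is clear for $i=0$. For $i\ge1$, we have $c\notin Y_{j,i-1}$, so another center lies within Euclidean distance $2s_i$ of $c$, and $24u<2s_i$. By Lemma 3(a), the head of $P_c$ is discovered at step $\tau_{b(c)}<\tau$, or at the start if $c$ is the root. By Lemma 2, all routers discovered up to this moment have birth at most $b(c)$.

Every $x\in P_c$ satisfies
$$f(x)\le(1+\gamma)\,w(c)\Big(\frac{r(c)}\gamma+r(c)\Big)\le1.21\,\frac{w(c)r(c)}\gamma.$$
Now let $c'\ne c$ be a center born before $\mathrm{end}(c)$. It does not overtake $c$, so (7) fails. As $C/12=2/\gamma$, every $x'\in P_{c'}$ satisfies
$$f(x')\ge\frac{w(c')}{1.1}\,\|c-c'\|\Big(1-\frac1{240}-\frac1{24}\Big)>1.7\,\frac{w(c)r(c)}\gamma.$$

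Until $P_c$ is completely expanded, one of its vertices is in the queue. Therefore, as long as all discovered routers are born before $\mathrm{end}(c)$, the search can expand only terminals and vertices of $P_c$. Expanding a terminal, or a vertex of $P_c$ other than the last, preserves this condition. So the whole group is expanded before any further router outside it, and in particular by step $\tau$. $\square$

### C.2 Number of opened centers

Write $x\prec y$ if $x$ is closer to $q$ than $y$, with ties broken as in the search. Let $v_c$ be the $\prec$-largest vertex of $P_c$. Call a center $c$ *lucky* if $v_c$ is not a port, and *far* if $\|c-q\|>Cr(c)/2$. By (5), at most one center is not far.

**Lemma 6.** *If $c$ is far, then there is a directed path from $v_c$ to a final port on which every vertex $x\ne v_c$ satisfies $x\prec v_c$.*

*Proof.* Follow $P_c$ to its end, then the group of the successor of $c$, and so on. Births increase, so this path ends at a final port. The claim holds inside $P_c$ by the choice of $v_c$.

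For the later groups, define $\Phi(a)=w(a)\big(\|a-q\|+Cr(a)/2\big)$ for each center $a$. If $a'$ is the successor of $a$, then (5) and (7) give
$$\Phi(a')\le w(a')\Big(\|a-q\|+\frac32\|a-a'\|\Big)\le w(a)\Big(\frac{\|a-q\|}{12}+\frac{Cr(a)}8\Big)\le\frac{\Phi(a)}4.$$
Since $c$ is far, $\Phi(c)<2f(c)$. So every vertex $x$ of a later group $P_a$ on the path satisfies
$$f(x)\le1.1\,\Phi(a)<0.55f(c).$$
On the other hand, $f(v_c)\ge(1-2/C)f(c)/1.1\ge0.9f(c)$. $\square$

Call a set of centers *connected* if it contains the root and all its members are reachable from the root in the center graph without leaving the set.

**Lemma 7.** *With probability at least $1-1/n$, for every query, every connected set of $S$ centers contains at least $T+2$ lucky centers.*

*Proof.* First fix the order $\prec$. The centers are unlucky independently, each with probability at most $T/N=1/(11\Delta)$. So a given set of $S$ centers has at most $T+1$ lucky members with probability at most $2^S(11\Delta)^{T+1-S}$.

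A connected set is determined by a breadth-first traversal of a spanning tree, which selects $S-1$ of at most $\Delta S$ edge slots. Hence there are at most $\binom{\Delta S}{S-1}\le(e\Delta)^S$ connected sets of size $S$. Since $2e/11<1/2$, the failure probability for a fixed order is at most
$$2^{-S}(11\Delta)^{T+1}\le n^{-2d-1}.$$

It remains to count the orders. In the Klein model of $\mathbb H^d$, the bisector of two points is a Euclidean hyperplane. So $\prec$ is determined by the face containing $q$ in an arrangement of $m=\binom n2$ hyperplanes in $\mathbb R^d$. The number of faces of all dimensions is at most
$$\sum_{i\le d}2^i\binom mi\le(2m+1)^d\le n^{2d}.$$
A union bound completes the proof. $\square$

**Lemma 8.** *On the event of Lemma 7, every query opens fewer than $S$ centers.*

*Proof.* Let $c$ be opened, lucky, and far. Then $v_c$ precedes the first port of $P_c$, so it is expanded before step $\tau$. We claim that every vertex $x$ expanded after $v_c$, up to step $\tau$, is reachable from $v_c$.

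When $x$ is chosen, no final port has yet been expanded. So the first unexpanded vertex on the path from Lemma 6 is in the queue, and therefore $x\prec v_c$. It follows that $x$ was not in the queue when $v_c$ was chosen. Hence $x$ was discovered from $v_c$ or from a vertex expanded after $v_c$. The claim follows by induction on the steps.

Now take two distinct centers $c,c'$ that are opened, lucky, and far, with $v_c$ expanded before $v_{c'}$. By the claim, $v_{c'}$ is reachable from $v_c$, so $b(c')>b(c)$. Thus there are at most $T$ such centers, and at most $T+1$ opened centers are lucky.

Every opened center other than the root is an out-neighbor of a center opened earlier. If at least $S$ centers were opened, the first $S$ would form a connected set with at most $T+1$ lucky members. This contradicts Lemma 7. $\square$

### C.3 Size of the terminal lists

**Lemma 9.** *Every center $c$ satisfies*
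$$|Z(c)|\le1+TN(78C)^\lambda+T(78/\gamma)^\lambda\le(2/\varepsilon)^{O(\lambda)}TN.$$

*Proof.* The bound $|Z_2(c)|\le T(78/\gamma)^\lambda$ follows from the definition of $\lambda$.

For $Z_1(c)$, fix $(j,i)$ and consider its members $x$ in shell $j$ with $s_i/2<\|x-c\|\le s_i$. Each has $r(x)>s:=s_i/(26C)$. A maximal $s$-separated subset of them has at most $(78C)^\lambda$ points, and the open Euclidean balls of radius $s$ around these points cover the rest. Since $r(x)>s$, each ball contains at most $N$ elements of the shell. Summing over the $T$ pairs and adding $c$ itself gives the bound. $\square$

## D Hierarchical search

In this section, we prove Theorem 2. Within one shell, the construction is a layered form of the graph of Har-Peled et al. (2025). Lemma 1 lets us pass between shells.

Apply Section A.2 with $X=\mathcal D$, and let $\mathcal D_t=\{x:b(x)\le t\}$. In layer $t=t(j,i)$, draw an edge from $x$ to $y$ if
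$$b(x)<t=b(y)\quad\text{and}\quad\|x-y\|\le3s_i/\gamma.$$
The search starts at the root, in the first nonempty layer. The out-degrees are at most $(9/\gamma)^\lambda$. Elements born at stage $t$ have no outgoing edges in layer $t$, so the total cost is at most $1+T(9/\gamma)^\lambda$.

Let $p_t$ be the current element after layer $t$, so that $f(p_t)$ is non-increasing in $t$. Here we put $j=\mathrm{sh}(\bar x)$ and $u=\|\bar x-q\|$. We prove the following by induction on $i$: if $s_i\ge\gamma u$, then every $y\in Y_{j,i}$ with $\|y-\bar x\|<s_i$ satisfies $f(p_{b(y)})\le f(y)$.

We may assume that $y$ is not the root and that $b(y)=t(j,i)$. It is enough to show that $p=p_{b(y)-1}$ points to $y$. This is clear for $i=0$. For $i\ge1$, choose $y'\in Y_{j,i-1}$ with $\|y'-\bar x\|<2s_i$. By induction, $f(p)\le f(y')$. Also $\mathrm{sh}(p)\le j$, so (3) and Lemma 1 give
$$\|p-y\|\le\|p-q\|+\|q-y\|\le1.1(u+2s_i)+(u+s_i)\le3s_i/\gamma,$$
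as required.

Finally, take the largest $i\le L$ with $s_i\ge\gamma u$. If $i=L$, the claim applies to $y=\bar x$. Otherwise $s_i<2\gamma u$, and it applies to some $y$ with
$$f(y)\le(1+\gamma)(1+2\gamma)f(\bar x)\le(1+\varepsilon/2)f(\bar x).$$
By Lemma 1, the output is $\varepsilon$-accurate. $\square$

## E Lower bounds

**Proof of Theorem 3** Two points at distance $R$ from $o$, with unit directions $\theta$ and $\theta'$, satisfy
$$\sinh(\rho/2)=\sinh(R/2)\cosh(R/2)\,\|\theta-\theta'\|.$$
So their distance exceeds $R$ whenever $\|\theta-\theta'\|>\sigma:=1/\cosh(R/2)$. A maximal set with pairwise distances greater than $\sigma$ in the unit ball of $\mathbb R^{d-1}$ has at least $\sigma^{-(d-1)}$ points. Lifting it to a hemisphere does not decrease distances. We can therefore let $\mathcal D$ consist of $o$ and $n-1$ *leaves*, which are at distance $R$ from $o$ and more than $R$ from each other.

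If the query is a leaf, only that leaf is an acceptable answer, and greedy search can leave $o$ only by moving directly to it. So if the entry is $o$, it must point to all leaves, and we are done.

Suppose that the entry is a leaf $p$. Take $q$ on the segment from $o$ to $p$, so close to $o$ that only $o$ is acceptable. No leaf is closer to $q$ than $p$, so $p$ must point to $o$. If $p$ also points to all other leaves, we are done.

Otherwise, take as the query any leaf $x\ne p$ that is not an out-neighbor of $p$. The search moves from $p$ to $o$, so $o$ must point to $x$. Hence every element other than $p$ is an out-neighbor of $p$ or of $o$, and for any such query all $n$ distances are computed. $\square$

**Proof of Theorem 4** In the half-plane, let $x_j=(j,8^{j-n})$ for $1\le j\le n$. By (2), distinct elements satisfy $\cosh\rho\ge5$. Also,
$$\cosh\rho\big(x_j,(0,n)\big)\le1+n8^{n-1},$$
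so all elements lie within distance $3n\le R$ of the point $(0,n)$.

Let $q=x_i$, and let $j<j'$ be consecutive indices in $\{1,\dots,n\}\setminus\{i\}$. Put $a=|j-i|\ge1$, so that $|j'-i|\le a+1$. When $x_j$ is replaced by $x_{j'}$, the numerator in (2) is multiplied by at most $((a+1)^2+1)/a^2\le5$, while the denominator is multiplied by at least $8$. Thus every comparison not involving $x_i$ is won by the larger index. This is a self-approaching sequence in the sense of Conroy et al. (2026).

Fix the random bits of the algorithm and answer every comparison in favor of the larger index. This run involves at most $Q$ elements and outputs one element. If $x_i$ is none of these, then the run on the query $x_i$ is identical, and its output is wrong. Averaging over the random bits gives the bound. $\square$

**Proof of Theorem 5** Let $n=2m$. In the half-plane, take the *inner* elements $(2i,1)$ and the *outer* elements $(-2i,1/(5m^2))$ for $1\le i\le m$. By (2), they lie within distance $O(\log n)$ of $(0,1)$, and distinct elements satisfy $\cosh\rho\ge3$.

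For a fixed query, the elements are ordered by their squared Euclidean distance to the query divided by their height. For $q\in\mathcal D$, this quantity is at most $17m^2$ for inner elements and at least $20m^2$ for outer elements other than $q$. So inner elements have priority over all outer elements other than $q$. Moreover, all outer queries order the inner elements in the same way, and all inner queries order the outer elements in the same way.

Suppose that a budget $Q<m$ suffices for all entries and all $q\in\mathcal D$. Clearly, $Q\ge2$. For an inner element $x$, let $I(x)$ be the set of inner elements reachable from $x$ through inner elements. Start at $x$ with an outer query. Unless it discovers $q$ earlier, the search first expands all of $I(x)$, in an order independent of $q$. If $|I(x)|>Q$, the budget runs out during this process, and some outer query is missed. Hence $|I(x)|\le Q$ for all inner $x$.

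Now fix an outer entry and let the query be inner. The run splits into phases. Each phase expands one outer vertex and then expands inner vertices until none remains in the queue. By induction, the outer vertex of each phase and the set discovered by the end of that phase do not depend on the query.

Consider the first phase by the end of which at least $Q$ vertices are discovered. It exists because all inner elements are reachable. Every inner element must be discovered by its end, since each is a possible query. The outer vertex of this phase has fewer than $Q$ new out-neighbors: otherwise the first $Q$ discovered vertices would be the same for all $m>Q$ inner queries. So the phase discovers at most $Q^2$ inner elements. Therefore $m\le Q+Q^2$, and $Q=\Omega(\sqrt n)$. $\square$
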